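\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title[On the Integral Equation of an Investment Problem]{On the Integral Equation of a Multi-Factor Investment Problem: Stable Solutions, Spurious Solutions and Monte Carlo Convergence}
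\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the integral equation for the optimal boundary of an irreversible investment problem with two or more product prices. The prices are geometric Brownian motions with nonsingular covariance and growth rates below the discount rate. Among all Borel functions above the break-even surface, the optimal boundary is, up to null sets, the only solution that is stable in the sense of a one-sided smooth-fit inequality. This contains the uniqueness theorem of Dammann and Ferrari. Stability cannot be omitted: some models with two strongly correlated prices have uncountably many discontinuous solutions, each a fixed point of the usual iteration. Nevertheless, in every model the Monte Carlo version of that iteration finds the optimal stopping region from every initial guess, provided it is clipped to a slowly growing box and uses a fine grid with independent samples at the nodes. For a suitable box, the expected error is bounded by a negative power of the sample size.
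\end{abstract}

\maketitle

\section{Introduction}
This paper concerns a company that may pay a sunk cost $I$, once, in exchange for the perpetual revenues from several products. In suitable units, its timing problem reads
\begin{equation}\label{intro}
V=\sup_\tau\E\big[e^{-r\tau}(X_\tau+Y^1_\tau+\dots+Y^d_\tau-I)\big],
\end{equation}
where the $d+1$ prices are geometric Brownian motions.

The case of one price goes back to McDonald and Siegel \cite{MS} (see also Dixit and Pindyck \cite{DP}). For two prices, Compernolle et al.\ \cite{Co} established qualitative properties of the curve $b$ that triggers the investment. Dammann and Ferrari \cite{DF} then proved, for two independent prices, that $b$ is the only continuous decreasing solution of a nonlinear integral equation that lies above the break-even line. Their proof follows Peskir \cite{Pe} and De Angelis et al.\ \cite{DFF}. By the same method, Christensen and Salminen \cite{CS} treat any number of correlated cost factors, with convex candidate sets, and Christensen et al.\ \cite{CCMS} treat general diffusions, with suitable classes of closed sets. In these results the equation holds on the whole topological boundary of the candidate region. The graph of a discontinuous function is only a part of that boundary.

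The distinction matters when one solves the equation. In \cite{DF} this is done by a fixed-point iteration with Monte Carlo evaluation of the integrals, inspired by \cite{CS} and by Detemple and Kitapbayev \cite{DK}. Convergence is observed there but not proved, and it is not known whether limits of the iterates must be continuous. For a related finite-horizon scheme, De Angelis and Milazzo \cite{DM} remark that a proof appears difficult. The convergent procedure of Belomestny and Gapeev \cite{BG} is of another kind, as it iterates on value functions of one-dimensional problems. We know of no earlier convergence theorem for the boundary iteration in a perpetual multidimensional problem.

We obtain three results. The first and the third hold for every $d\ge1$ and every nonsingular covariance matrix, when the growth rates are below $r$.
\begin{enumerate}
\item[(i)] A Borel solution above the break-even surface equals $b$ almost everywhere if and only if it is stable, meaning that the iteration does not amplify a small displacement of a single point of its graph (Theorem \ref{thm:stable}). Continuous solutions are stable, so the theorem of \cite{DF} is a special case.
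\item[(ii)] For some models with two strongly correlated prices, the equation has uncountably many piecewise Lipschitz solutions that are not stable (Theorem \ref{thm:spurious}). Hence the exact iteration is not globally convergent in general.
\item[(iii)] The Monte Carlo iteration is globally convergent (Theorem \ref{thm:MC}). We clip it to a box and draw $N$ independent samples at each node of a grid of mesh at most $1/N$. If the box grows like a small power of $N$, then every iterate from the $N$th on has an expected error bounded by a negative power of $N$, whatever the initial guess. No damping is needed.
\end{enumerate}
Thus $b$ is singled out among the fixed points by the dynamics of the scheme.

The main step towards (iii) is to show that the iteration of \cite{DF} decreases a Green energy. The argument has the form of the concave--convex procedure of Yuille and Rangarajan \cite{YR}; compare also Esedo\=glu and Otto \cite{EO}. The convexity it needs comes here from scale invariance. That noise drives an algorithm away from unstable equilibria is a principle familiar from Pemantle \cite{Pem}. Our comparison of two nearby nodes resembles the comparison of two nearby trajectories in Jin et al.\ \cite{Jin}. In (i) we apply the maximum principle to a directional derivative, a classical device for obstacle problems (cf.\ Friedman \cite{Fr}).

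Section 2 sets up the model and Section 3 collects facts on its value function. Section 4 contains (i) and (ii), Section 5 contains (iii), and Section 6 concludes. The more technical proofs are in the Appendices.

\section{The Irreversible Investment Problem}
Let $d\ge1$ and $Z_t=z+\nu t+\Sigma^{1/2}W_t$, where $W$ is a standard Brownian motion in $\R^{d+1}$ with coordinates numbered $0,\dots,d$. The prices are $X=e^{Z^0}$ and $Y^i=e^{Z^i}$, $1\le i\le d$. Their growth rates are $\alpha_i=\nu_i+\frac12\Sigma_{ii}$. The following is in force throughout.

\begin{assumption}\label{ass}
The matrix $\Sigma$ is positive definite, $I>0$, $r>0$, and $\delta_i:=r-\alpha_i>0$ for all $i$.
\end{assumption}

After rescaling the prices, we may suppose that product $i$ is sold in quantity $\delta_i$. For $z\in\R^{d+1}$ put
\[
x=e^{z_0},\qquad y_i=e^{z_i},\qquad y=y_1+\dots+y_d,\qquad p=(z_0,z_1-z_d,\dots,z_{d-1}-z_d)\in\R^d .
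\]
The map $z\mapsto(p,\log y)$ is smooth and bi-Lipschitz, and $dz=dp\,dy/y$. We denote a state by $z$ or by $(p,y)$. Distances refer to $z$, and $\partial_y$ is taken with $p$ fixed. For $d=1$ we simply have $p=\log x$.

The value of investing at once is $F=x+y-I$. Hence $V(z)=\sup_\tau\E_z[e^{-r\tau}F(Z_\tau)]$, as in \eqref{intro}, where discounted quantities are zero on $\{\tau=\infty\}$. Let $\cL$ be the generator of $Z$, and set
\[
Gf(z)=\E_z\int_0^\infty e^{-rt}f(Z_t)\,dt,\qquad H=(r-\cL)F=\delta_0x+\delta y-rI=\delta\,(y-h).
\]
Here $\delta=\sum_{i\ge1}\delta_iy_i/y$ and $h=(rI-\delta_0x)/\delta$ depend only on $p$. We call $h$ the \emph{break-even surface}. Note that $GH=F$ and $G(\delta y)=y$.

The letter $C$ denotes positive constants that depend only on $d,r,I,\nu,\Sigma$. We put $\varrho=1+x+y$.

\begin{remark}\label{rem:stop}
By Assumption \ref{ass}, the process $e^{-rt}\varrho(Z_t)$ tends to zero and has an integrable supremum. Let $\tau$ be the entry time of $Z$ into a closed set $K$. If $v$ is continuous, $|v|\le C\varrho$, and $v$ is $r$-harmonic off $K$, then $v(z)=\E_z[e^{-r\tau}v(Z_\tau)]$. If $|f|\le C\varrho$ and $f\le0$ off $K$, then $Gf(z)\le\E_z[e^{-r\tau}Gf(Z_\tau)]$ by the strong Markov property.
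\end{remark}

\section{On the Value Function}
\subsection*{Benchmark Problems.}
Let $v_i$ be the value when only product $i$ is sold, and let $\lambda_i>1$ solve $\frac12\Sigma_{ii}\lambda^2+\nu_i\lambda=r$. The optimal threshold is $x_i^*=\lambda_iI/(\lambda_i-1)$, and $v_i(t)=(x_i^*-I)(t/x_i^*)^{\lambda_i}$ for $t\le x_i^*$ (cf.\ \cite{DP}). Write $x^*=x_0^*$ and $y^*=x_1^*$. These formulas give $\delta_0x^*>rI$ and
\begin{equation}\label{bench}
v_0(x)=G\big((\delta_0x-rI)\one_{\{x\ge x^*\}}\big),\qquad v_i(t)-t+I\ge (x_i^*-t)^2/C\quad(0\le t\le x_i^*).
\end{equation}

\subsection*{Probabilistic Representation.}
Let $\cM$ be the class of all Borel functions $c:\R^d\to[0,\infty]$ with $c\ge h$. For $c,c'\in\cM$ define
\begin{gather*}
\cS_c=\{y\ge c(p)\},\qquad V_c=G(H\one_{\cS_c}),\qquad u_c=V_c-F=-G(H\one_{\{y<c\}}),\\
\mu_{c,c'}=H(\one_{\{y<c'\}}-\one_{\{y<c\}}),\qquad\text{so that}\qquad V_c-V_{c'}=G\mu_{c,c'}.
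\end{gather*}
At $y=0$ we use the limits of $V_c$ and $u_c$ as $y\downarrow0$. Thus $V_c(p,0)=G((\delta_0x-rI)\one_{\{c=0\}})$.

The next two statements are standard, and the first is in \cite{DF} for two independent prices. They are proved in Appendix \ref{app:basic}.

\begin{proposition}\label{prop:rep}
The stopping region $\cS=\{V=F\}$ is closed, convex in the prices, and preserved when a price is increased. There is a bounded $b\in\cM$, vanishing for $x\ge x^*$, such that $\cS=\cS_b$ and $V=V_b$.
\end{proposition}

\begin{lemma}\label{lem:kernel}
We have $Gf(z)=\int g(z'-z)f(z')\,dz'$, where $g$ is positive and smooth off the origin. There is $\gamma\in(0,\frac12]$ such that the following hold.
\begin{enumerate}
\item[(i)] With $\theta=2\Sigma^{-1}\nu$, the kernel $k(z,z')=g(z'-z)e^{-\theta\cdot z'}$ is symmetric. On $L^2(e^{\theta\cdot z}dz)$ the operator $G$ is self-adjoint and $0\le G\le1/r$.
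\item[(ii)] For $|z|\ge1$, $g(z)$ is comparable to $|z|^{-d/2}e^{-\mathfrak n(z)}$, where $\mathfrak n$ is convex, positively homogeneous, and $\mathfrak n(z)\ge\max\{0,z_0,\dots,z_d\}+3\gamma|z|$.
\item[(iii)] $g(z'-z)\varrho(z')\le C\varrho(z)|z-z'|^{1/2-d}e^{-2\gamma|z-z'|}$.
\item[(iv)] If $|f|\le\varrho$, then $(r-\cL)Gf=f$ a.e., and the $C^{1,1/2}$ norm of $Gf$ on the unit ball around $z$ is at most $C\varrho(z)$. Moreover $\|Gf\|_\infty+\|\nabla Gf\|_\infty\le C\|f\|_{L^{d+2}(dz)}$.
\end{enumerate}
\end{lemma}

\section{On the Optimal Boundary}
The integral equation of \cite{DF} is
\begin{equation}\label{IE}
F(p,c(p))=\E_{(p,c(p))}\int_0^\infty e^{-rt}H(Z_t)\one_{\{Z_t\in\cS_c\}}\,dt,\qquad\text{that is,}\qquad u_c(p,c(p))=0 .
\end{equation}
Equivalently $c(p)=\Psi(p,c(p);c)$, where
\[
\Psi(p,y;c):=y+u_c(p,y)=I-x+V_c(p,y)
\]
is the operator iterated in \cite[Section 6]{DF}. A \emph{solution} is a finite $c\in\cM$ that satisfies \eqref{IE} for a.e.\ $p$. We call it \emph{stable} if
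\begin{equation}\label{stable}
\partial_yu_c(p,c(p))\le0\qquad\text{for a.e.\ $p$ with }c(p)>0 .
\end{equation}
Formula \eqref{deriv} below shows that $\partial_y\Psi\ge0$. Hence \eqref{stable} says that $|\partial_y\Psi|\le1$ along the graph.

\subsection*{Stable Solutions.}
Write $z_c(p)$ for the state $(p,c(p))$. For a Borel set $B\subset\{0<c<\infty\}$ let
\[
S_B(z)=\int_Bg(z_c(p')-z)\,H(z_c(p'))\,dp'\ \ge0 .
\]

\begin{lemma}\label{lem:deriv}
For $c\in\cM$ we have
\begin{equation}\label{deriv}
y\,\partial_yu_c=S_{\{0<c<\infty\}}-G(\delta y\one_{\{y<c\}}).
\end{equation}
If $\eps\ge0$ and $\partial_yu_c(p,c(p))\le\eps$ for all $p\in\{0<c<\infty\}\setminus B$, then $y\,\partial_yu_c\le\eps y+S_B$ everywhere.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:kernel}(iii), the integrand in $S_B$ is at most $C\varrho(z)|p-p'|^{1/2-d}e^{-|p-p'|/C}$, whatever the value of $c(p')$. Hence $S_B$ is continuous and at most $C\varrho$. It is $r$-harmonic off the closure of $z_c(B)$. The dynamics commute with dilations of $y$, so
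\[
u_c(p,e^ty)=-\int_{\R^d}\int_0^{e^{-t}c(p')}g(z'-z)\,H(p',e^ty')\,\frac{dy'}{y'}\,dp' .
\]
The same bound allows us to differentiate at $t=0$, which gives \eqref{deriv}.

Let $A=\{0<c<\infty\}\setminus B$ and $v=y\,\partial_yu_c-S_B=S_A-G(\delta y\one_{\{y<c\}})$. By continuity, $v\le\eps y$ on the closure of $z_c(A)$. Let $\tau$ be the entry time into this closure. Remark \ref{rem:stop} and the supermartingale property of the discounted prices give
\[
v(z)\le\E_z[e^{-r\tau}v(Z_\tau)]\le\eps\,\E_z\Big[e^{-r\tau}\sum_iY^i_\tau\Big]\le\eps y.\qedhere
\]
\end{proof}

The next lemma is an instance of the complete maximum principle of potential theory.

\begin{lemma}\label{lem:comp}
Let $c\in\cM$, $a\ge0$, and let $\cN$ be a Borel set of states. Suppose that, outside $\cN$, we have $u_c\le a$ on $\cS_c\setminus\cS$ and $u_c\ge-a$ on $\cS\setminus\cS_c$. Then
\[
|V_c-V|\le a+G(|\mu_{c,b}|\one_\cN).
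\]
\end{lemma}

\begin{proof}
Put $\mu=\mu_{c,b}$, so that $G\mu=u_c-u_b$. The set $\{\mu>0\}$ lies in $\cS_c\setminus\cS$, where $G\mu\le u_c$. The set $\{\mu<0\}$ lies in $\cS\setminus\cS_c$, where $G\mu=u_c$. Thus both $f=\mu$ and $f=-\mu$ satisfy $Gf\le a$ on $\{f>0\}\setminus\cN$. Let $f_1=f-f^+\one_\cN$. Then $Gf_1\le a$ on $\{f_1>0\}$, hence on its closure, and hence everywhere by Remark \ref{rem:stop}.
\end{proof}

\begin{theorem}\label{thm:stable}
The optimal boundary $b$ is a stable solution of \eqref{IE}, and every stable solution equals $b$ almost everywhere. Every continuous solution is stable and equals $b$ everywhere.
\end{theorem}

\begin{proof}
The function $u_b$ is $C^1$ and vanishes on $\cS_b$, so $b$ is a stable solution.

Let $c$ be a stable solution. Lemma \ref{lem:deriv}, with $\eps=0$ and a null set $B$, gives $\partial_yu_c\le0$ everywhere. By \eqref{IE}, for a.e.\ $p$ we have $u_c(p,y)\le0$ when $y\ge c(p)$ and $u_c(p,y)\ge0$ when $y<c(p)$. Lemma \ref{lem:comp} yields $G\mu_{c,b}=0$. Hence $\mu_{c,b}=0$ a.e., and so $c=b$ a.e.

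Let $c$ be a continuous solution. Then $u_c$ is $r$-harmonic in the open set $\{y>c(p)\}$ and vanishes on its boundary. It therefore vanishes in this set, and \eqref{stable} holds with equality. Finally, $\cS_c$ and $\cS$ agree up to a null set, and each is the closure of its interior. So they coincide.
\end{proof}

\subsection*{Spurious Solutions.}
Condition \eqref{stable} cannot be dropped. The following theorem is proved in Appendix \ref{app:spurious} by constructing staircases that oscillate around the optimal boundary.

\begin{theorem}\label{thm:spurious}
Let $d=1$, $r=4$, $I=\frac12$, and
\[
X_t=x\exp(\sqrt2\,W^0_t),\qquad Y^1_t=y\exp(\sqrt2\,W^0_t+\sqrt2\,\eps W^1_t).
\]
If $\eps>0$ is small enough, there are uncountably many bounded $c\in\cM$, no two of them equal a.e., that satisfy \eqref{IE} at every $p$. Each vanishes for $x\ge x^*$. For $x<x^*$, each is positive, is piecewise Lipschitz with a locally finite set of jumps, and satisfies $\partial_yu_c(p,c(p))>0$.
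\end{theorem}

\begin{remark}
These solutions are fixed points of the exact iteration $T_0c=\max\{\Psi(\cdot,c(\cdot);c),h,0\}$. Moreover, in no model is a power of $T_0$ a contraction near $b$ in an $L^a$ norm, $1\le a\le\infty$. To see this, let $c=b+t\one_B$, where $t>0$ and the ball $B$ shrinks to a point with $x<x^*$. By \eqref{bench}, every $T_0^nc$ vanishes exactly on $\{x\ge x^*\}$. By induction on $n$ and dominated convergence, $T_0^nc\to b$ a.e.\ and $u_{T_0^nc}\to u_b$ locally uniformly. Since $u_b=0$ on $\cS$, it follows that $\sup_B|T_0^nc-c|\to0$ for each $n$.
\end{remark}

\section{Convergence of the Monte Carlo Scheme}
\subsection*{The Scheme.}
Fix large numbers $R$ and $M$ and a sample size $N$. Set
\[
J=[-\log R,\log(x^*-1/R)]\times[-\log R,\log R]^{d-1},\qquad\ell=\max\{h,1/M\}.
\]
Let $\cA$ consist of the Borel functions $c$ with $\ell\le c\le M$ on $J$, extended outside $J$ by $c=0$ where $x>x^*-1/R$ and by $c=\infty$ elsewhere. For large $R$ we have $\cA\subset\cM$.

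Divide $J$ into congruent boxes $J_i$ of diameter at most $1/N$. Choose nodes $p_i\in J_i$, with first price $x_i$, and put $\ell_i=\sup_{J_i}\ell$. Let $\zeta$ be an exponential time of rate $r$, independent of $W$, and let $\Pi_{[a,a']}$ be the projection onto $[a,a']$. Starting from any $c_0\in\cA$, define $c_{k+1}\in\cA$ by
\begin{equation}\label{scheme}
c_{k+1}=\Pi_{[\ell_i,M]}\widehat\Psi_{k,i}\ \text{ on }J_i,\qquad
\widehat\Psi_{k,i}=I-x_i+\frac1{rN}\sum_{l=1}^N(H\one_{\cS_{c_k}})(Z^{k,i,l}).
\end{equation}
Let $\cG_k$ be generated by the samples of steps $0,\dots,k-1$. Given $\cG_k$, the $Z^{k,i,l}$ are independent over $i$ and $l$, and $Z^{k,i,l}$ has the law of $Z_\zeta$ started at $(p_i,c_k(p_i))$. Thus $\widehat\Psi_{k,i}$ is the unbiased estimator of $\Psi(p_i,c_k(p_i);c_k)$ used in \cite{DF}.

We measure errors by
\[
\|f\|_*=\sup_z\frac{|f(z)|}{\varrho(z)e^{\gamma|z|}},\qquad\vol(A)=\int_Ae^{-x-y}\,dx\,dy_1\cdots dy_d .
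\]
For $d=1$ we also view boundaries as functions of $x$. We then write $c^\downarrow$ for the nonincreasing rearrangement of $\min\{c,y^*\}$ on $(0,x^*)$.

\begin{theorem}\label{thm:MC}
There are constants $q,C,\kappa>0$, depending only on $d,r,I,\nu,\Sigma$, with the following property. If $R\ge q$, $M\ge R^q$ and $N\ge M^q$, then for every $c_0\in\cA$ and every $n\ge N$,
\[
\E\|V_{c_n}-V\|_*+\E\vol(\cS_{c_n}\triangle\cS)\le CR^{-\kappa}.
\]
If $d=1$, then also $\E\sup_{0<x<x^*}|c_n^\downarrow(x)-b(x)|\le CR^{-\kappa}$.
\end{theorem}

For large $N$, the choice $M=N^{1/q}$, $R=M^{1/q}$ gives the bound $CN^{-\kappa/q^2}$. The choice $M=\log N$, $R=\log M$ gives convergence as $N\to\infty$ without any knowledge of $q$.

In the rest of this section $R,M,N$ are as in the theorem and $q$ is large. Constants $C$ do not depend on $q$. We put $\Lambda=M\log N$ and write $A\lesssim B$ for $A\le\Lambda^CB$. The norm $\|\cdot\|_1$ is that of $L^1(J,dp)$. On $\cK=J\times[1/M,M]$, all prices and the density $e^{\theta\cdot z}$ lie between $\Lambda^{-C}$ and $\Lambda^C$. So Lemma \ref{lem:kernel}(iv) gives, for $c,c'\in\cA$,
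\begin{equation}\label{reg}
\|u_c\|_{C^{1,1/2}(\cK)}\lesssim1,\qquad\|u_c-u_{c'}\|_{C^1(\cK)}\lesssim\|c-c'\|_1^{1/(d+2)} .
\end{equation}
The exact step $T:\cA\to\cA$ is given on $J$ by $Tc(p)=\Pi_{[\ell(p),M]}\Psi(p,c(p);c)$. It pushes the boundary away from the artificial levels $1/M$ and $M$.

\begin{lemma}\label{lem:barrier}
Let $c\in\cA$ and $p\in J$. Then $\Psi(p,y;c)\ge3/M$ for all $y$, and $u_c(p,y)\le-1$ for $y\ge M/2$. Also $\ell\le b\le M$ on $J$.
\end{lemma}

\begin{proof}
Since $c=0$ for $x\ge x^*$ and $H\ge0$ on $\cS_c$, \eqref{bench} gives $V_c\ge v_0$. Hence $\Psi\ge I-x+v_0(x)\ge R^{-2}/C\ge3/M$. The same argument applies to $b=\Psi(\cdot,b;b)$, which is bounded.

Since $c=\infty$ for $x<1/R$, we have $u_c\le I-G(\delta y\one_{\{x<1/R\}})$. Restrict this integral to the unit ball centred at $(-\log R-1,z_1,\dots,z_d)$. Lemma \ref{lem:kernel}(ii) then gives $u_c(p,y)\le I-R^{-C}y$, which suffices.
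\end{proof}

\subsection*{A Decreasing Energy.}
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(e^{\theta\cdot z}dz)$. Fix $c^\circ\in\cA$ and define
\[
\cE(c)=\tfrac12\langle\mu_{c^\circ,c},G\mu_{c^\circ,c}\rangle-\langle u_{c^\circ},\mu_{c^\circ,c}\rangle,\qquad c\in\cA .
\]
For $c,c'\in\cA$, the function $\mu=\mu_{c,c'}$ is supported in $\cK$. The symmetry of $G$ gives
\begin{equation}\label{Ediff}
\cE(c')-\cE(c)=\tfrac12\langle\mu,G\mu\rangle-\langle u_c,\mu\rangle=-\tfrac12\langle u_c+u_{c'},\mu\rangle .
\end{equation}
In particular $|\cE(c')-\cE(c)|\lesssim\|c'-c\|_1\lesssim1$.

\begin{proposition}\label{prop:descent}
For every $c\in\cA$ we have $\|Tc-c\|_1^3\lesssim\cE(c)-\cE(Tc)$.
\end{proposition}

\begin{proof}
Put $a=He^{\theta\cdot z}$. We claim that, for all $c,c'\in\cA$,
\begin{equation}\label{major}
\cE(c')-\cE(c)\le\int_J\int_{c(p)}^{c'(p)}\big(y-\Psi(p,c(p);c)\big)\,a(p,y)\,\frac{dy}y\,dp .
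\end{equation}
Both sides are continuous under uniform convergence on $J$. So we may assume that $c-h$ and $c'-h$ are bounded away from zero on $J$. Define $f$ and a path $c_t\in\cA$, $0\le t\le1$, by
\[
f(p)=\int_{c(p)}^{c'(p)}a\,\frac{dy}y,\qquad\int_{c(p)}^{c_t(p)}a\,\frac{dy}y=tf(p).
\]
Write $a_t(p)=a(p,c_t(p))$ and $k_t(p,p')=k(z_{c_t}(p),z_{c_t}(p'))$. Then $\dot c_t=c_tf/a_t$ is bounded, and
\[
V_{c_t}(z)=V_c(z)-\int_0^t\int_Jk(z,z_{c_{t'}}(p'))f(p')\,dp'\,dt' .
\]
By Lemma \ref{lem:kernel}(iii) and \eqref{reg}, this is a $C^1$ function of $(t,y)$. Since $G(\delta y)=y$, formula \eqref{deriv} gives
\[
c_t(p)\,\partial_yV_{c_t}(p,c_t(p))\ge\int_Jk_t(p,p')a_t(p')\,dp' .
\]
Let $\Phi(t)=\int_Jf(p)\Psi(p,c_t(p);c_t)\,dp$. By the chain rule and the symmetry of $k_t$,
\begin{align*}
\Phi'(t)&\ge\iint k_t(p,p')\Big(f(p)^2\frac{a_t(p')}{a_t(p)}-f(p)f(p')\Big)dp\,dp'\\
&=\frac12\iint k_t(p,p')a_t(p)a_t(p')\Big(\frac{f(p)}{a_t(p)}-\frac{f(p')}{a_t(p')}\Big)^2dp\,dp'\ge0 .
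\end{align*}
Together with \eqref{Ediff}, this yields
\[
\frac d{dt}\cE(c_t)=-\int_Jf(p)\,u_{c_t}(p,c_t(p))\,dp=\int_Jfc_t\,dp-\Phi(t)\le\int_Jfc_t\,dp-\Phi(0).
\]
Integrating in $t$ and substituting $y=c_t(p)$ proves \eqref{major}.

Now take $c'=Tc$. Then $c'(p)$ lies between $c(p)$ and $\Psi(p,c(p);c)$. Hence the inner integral in \eqref{major} is at most $-\int|y-c'(p)|\,a\,dy/y$, taken over the interval between $c(p)$ and $c'(p)$. On that interval $a/y\gtrsim y-\min\{c(p),c'(p)\}$, because $c,c'\ge h$. So $\cE(c)-\cE(Tc)\gtrsim\int_J|Tc-c|^3dp$, and H\"older's inequality concludes the proof.
\end{proof}

\subsection*{Escape from Unstable Configurations.}
The estimator in \eqref{scheme} may have infinite variance. What we need is that its error has about the same size at all nodes and steps. This is proved in Appendix \ref{app:noise}.

\begin{lemma}\label{lem:noise}
There are $1<\beta'<\beta\le2$, depending only on the model, such that the following holds with $s=N^{1/\beta-1}$. The errors $\xi_{k,i}=\widehat\Psi_{k,i}-\Psi(p_i,c_k(p_i);c_k)$ satisfy
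\[
s\lesssim\E\big[|\xi_{k,i}|\,\big|\,\cG_k\big]\le\E\big[|\xi_{k,i}|^{\beta'}\,\big|\,\cG_k\big]^{1/\beta'}\lesssim s .
\]
\end{lemma}

Note that $s\ge N^{-1/2}$. For $k\ge1$ the function $c_k$ is constant on each $J_i$. By \eqref{reg} and the Lipschitz continuity of $\ell$, we have $|c_{k+1}-Tc_k|\le|\xi_{k,i}|+\Lambda^C/N$ on $J_i$. With Proposition \ref{prop:descent} we obtain, for $k\ge1$,
\begin{equation}\label{step}
\E\|c_{k+1}-Tc_k\|_1\lesssim s,\qquad\E\cE(c_{k+1})\le\E\cE(c_k)-\Lambda^{-C}\E\|Tc_k-c_k\|_1^3+\Lambda^Cs .
\end{equation}
For $0<\eps\le1/M$ define the \emph{unstable set} of $c\in\cA$ as
\[
U_\eps(c)=\{p\in J:\ \ell(p)+\eps\le c(p)\le M-\eps,\ \ \partial_yu_c(p,c(p))\ge\eps\}.
\]
If the scheme moves slowly, this set must be small.

\begin{proposition}\label{prop:escape}
Let $\Theta=\Lambda/\eps$. There are a constant $C$ and an integer $L\le\Theta^C$ such that, if $N\ge\Theta^C$, then for all $k\ge1$
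\[
\E|U_\eps(c_k)|\le\Theta^C\Big(N^{-1/4}+\sum_{j=k}^{k+L-1}\E\|c_{j+1}-c_j\|_1\Big).
\]
\end{proposition}

\begin{proof}
We condition on $\cG_k$.

\emph{Step 1: pairing the nodes.} Call $i$ unstable if $J_i$ meets $U_\eps(c_k)$. For such $i$, since $N$ is large,
\[
\ell_i+\eps/2\le c_k(p_i)\le M-\eps,\qquad\partial_yu_{c_k}(p_i,c_k(p_i))\ge\eps/2 .
\]
By \eqref{reg}, choose $\eta=\Theta^{-C}\le\eps/4$ such that $|\partial_yu_c(p,y)-\partial_yu_{c'}(p,y')|\le\eps/4$ on $\cK$ whenever $|y-y'|\le2\eta$ and $\|c-c'\|_1\le\eta$.

Divide $\cK$ into at most $\Theta^CN^{3d/4}$ boxes, each of diameter at most $N^{-3/4}$ in $p$ and of height at most $\eta$. Pair the unstable nodes whose points $(p_i,c_k(p_i))$ lie in the same box, leaving at most one over per box. Let $P$ be the number of pairs and $v\le N^{-d}$ the volume of a cell. Then
\begin{equation}\label{pairs}
|U_\eps(c_k)|\le2vP+\Theta^CN^{-1/4}.
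\end{equation}

\emph{Step 2: the gap within a pair expands.} Fix a pair $(i,i')$. Write $y_j=c_j(p_i)$, $y_j'=c_j(p_{i'})$, and
\[
\tau=\inf\{j\ge k:\ |y_j-y_k|+|y'_j-y'_k|+\|c_j-c_k\|_1>\eta\}.
\]
Put $D_k=y_k'-y_k$ and $D_{j+1}=\widehat\Psi_{j,i'}-\widehat\Psi_{j,i}$ for $j\ge k$. For $k\le j<\tau$, neither $y_j$ nor $y_j'$ is at a clipping level, so $D_j=y_j'-y_j$. By the mean value theorem and \eqref{reg},
\[
D_{j+1}=t_j+\omega_j,\qquad t_j=a_jD_j+e_j,\qquad a_j\ge1+\eps/4,\qquad|e_j|\lesssim N^{-3/4}.
\]
Here $t_j$ is $\cG_j$-measurable, $|t_j|\lesssim1$, and $\omega_j=\xi_{j,i'}-\xi_{j,i}$. The two errors are conditionally independent and centred. So Lemma \ref{lem:noise} and Jensen's inequality give
\[
\E[|\omega_j|\mid\cG_j]\ge s_-:=\Lambda^{-C}s,\qquad\E[|\omega_j|^{\beta'}\mid\cG_j]^{1/\beta'}\le s_+:=\Lambda^Cs .
\]

\emph{Step 3: a logarithmic drift.} Let $A\ge s$ and $\varphi(t)=\log(1+t/A)$ for $t\ge0$. The derivative $\varphi'$ is bounded by $1/A$ and has Lipschitz constant $A^{-2}$. Hence
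\[
\varphi(t')\ge\varphi(t)+\varphi'(t)(t'-t)-(|t'-t|/A)^{\beta'} .
\]
Also $\E[|t_j+\omega_j|\mid\cG_j]\ge\max\{|t_j|,s_--|t_j|\}$. On $\{j<\tau\}$ we therefore have
\[
\E[\varphi(|D_{j+1}|)\mid\cG_j]\ge\varphi(|t_j|)+\frac{(s_--2|t_j|)^+}{A+|t_j|}-\Big(\frac{s_+}A\Big)^{\beta'} .
\]
On the other hand $|D_j|\le(1-\eps/8)|t_j|+|e_j|$. By concavity,
\[
\varphi(|D_j|)\le\varphi(|t_j|)-\frac{\eps|t_j|}{8(A+|t_j|)}+\frac{|e_j|}A .
\]
The two fractions containing $|t_j|$ have sum at least
\[
\frac\eps{16}\cdot\frac{\max\{2|t_j|,s_-\}}{A+|t_j|}\ge\frac{\eps s_-}{32A}.
\]
Since $\beta'>1$, we can choose $A=\Theta^Cs$ with $(s_+/A)^{\beta'}\le\eps s_-/(128A)$. Since $|e_j|\lesssim N^{-1/4}s$ and $N$ is large, we also have $|e_j|\le\eps s_-/128$. Consequently, for some constant $C_1$,
\[
\E[\varphi(|D_{j+1}|)\mid\cG_j]-\varphi(|D_j|)\ge\frac{\eps s_-}{64A}\ge\Theta^{-C_1}\qquad\text{on }\{j<\tau\}.
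\]

\emph{Step 4: conclusion.} Let $\tau'=\min\{\tau,k+L\}$. Then $\E|D_{\tau'}|\le\Lambda^C+Ls_+$, and $A\ge1/N$. Summing the drift and using Jensen's inequality, we find
\[
\Theta^{-C_1}\,\E[\tau'-k]\le\E\varphi(|D_{\tau'}|)\le\log(1+L\Lambda^CN).
\]
Because $\log N\le\Theta$, a choice $L=\lceil\Theta^C\rceil$ makes the right side at most $\Theta^{-C_1}L/2$. Then $\PP(\tau\le k+L)\ge\frac12$, and so
\[
\frac\eta2\le\sum_{j=k}^{k+L-1}\E\big[|y_{j+1}-y_j|+|y'_{j+1}-y'_j|+\|c_{j+1}-c_j\|_1\big].
\]
Multiply by $v$ and sum over the pairs, which are disjoint. This gives $vP\eta/2\le(1+|J|)\sum_j\E\|c_{j+1}-c_j\|_1$. We insert this in \eqref{pairs} and remove the conditioning.
\end{proof}

\subsection*{Almost Stable Boundaries.}
We need a quantitative form of Theorem \ref{thm:stable}. Set
\[
\vartheta(c)=\eps+\big(|U_\eps(c)|+\|Tc-c\|_1\big)^{1/(2d)}\lesssim1 .
\]

\begin{proposition}\label{prop:almost}
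For all $c,c'\in\cA$,
\begin{align}
\|V_c-V\|_*&\le\Lambda^C\vartheta(c)^{1/(d+2)}+CR^{-\gamma/2},\label{almost1}\\
\|V_{c'}-V_c\|_\infty^{d+3}&\lesssim\cE(c')-\cE(c)+\Lambda^C\vartheta(c).\label{almost2}
\end{align}
\end{proposition}

\begin{proof}
Write $\vartheta=\vartheta(c)$ and $B=\{p\in J:\partial_yu_c(p,c(p))>\eps\}$. Then
\[
B\subset U_\eps(c)\cup\{c<h+\eps\}\cup\{c<2/M\}\cup\{c>M-1\}.
\]
On the second set $H(z_c(p))\le C\eps$. On the last two sets $|Tc-c|\ge1/M$ by Lemma \ref{lem:barrier}, so their measure in $J$ is at most $M\|Tc-c\|_1$. Since $\int_{B'}|p-p'|^{1/2-d}dp'\le C|B'|^{1/(2d)}$ for every Borel set $B'$, we get $S_B\lesssim\vartheta$ on $\cK$. By Lemma \ref{lem:deriv}, $\partial_yu_c\lesssim\vartheta$ on $\cK$.

Let $\cN$ be the set of $(p,y)\in\cK$ with $|Tc(p)-c(p)|>\vartheta$ or $|y-c(p)|\le\vartheta$. By Markov's inequality, its measure is $\lesssim\vartheta$. Take $(p,y)\in\cK\setminus\cN$ with $y\ge\ell(p)$. If $y>c(p)$, then $Tc(p)<y\le M$, and so $u_c(p,c(p))\le Tc(p)-c(p)\le\vartheta$. If $y<c(p)$, then $Tc(p)>y\ge\ell(p)$, and so $u_c(p,c(p))\ge-\vartheta$. Integrating the upper bound on $\partial_yu_c$, we obtain in both cases
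\begin{equation}\label{sign}
u_c(p,y)\operatorname{sgn}(y-c(p))\le\Lambda^C\vartheta .
\end{equation}

Since $\ell\le b\le M$ on $J$, Lemma \ref{lem:comp} applies with the exceptional set $\cN\cup\{p\notin J\}$. By Lemma \ref{lem:kernel}(iv), $G(|\mu_{c,b}|\one_\cN)\lesssim\vartheta^{1/(d+2)}$. For $p\notin J$, the function $\mu_{c,b}$ vanishes unless $|z|\ge\frac12\log R$ or $x^*-1/R<x<x^*$. By Lemma \ref{lem:kernel}(iii), these two regions contribute at most $CR^{-\gamma/2}\varrho e^{\gamma|z|}$ and $C\varrho/R$, respectively. This proves \eqref{almost1}.

Next, $\mu=\mu_{c,c'}$ has the sign of $y-c(p)$ a.e.\ where it is nonzero, and it vanishes for $y<\ell(p)$. So \eqref{sign} gives $\langle u_c,\mu\rangle\le\Lambda^C\vartheta$. By Lemma \ref{lem:kernel}(i) and \eqref{Ediff},
\[
\tfrac r2\langle G\mu,G\mu\rangle\le\tfrac12\langle\mu,G\mu\rangle\le\cE(c')-\cE(c)+\Lambda^C\vartheta .
\]
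By Remark \ref{rem:stop}, $t=\|G\mu\|_\infty$ is attained in $\cK$. Both $t$ and the Lipschitz constant of $G\mu$ are $\lesssim1$. Hence $|G\mu|\ge t/2$ on a ball of radius $\Lambda^{-C}t\le1$ centred in $\cK$. Thus $t^{d+3}\lesssim\langle G\mu,G\mu\rangle$, which proves \eqref{almost2}.
\end{proof}

The last lemma, proved in Appendix \ref{app:sets}, passes from values to regions.

\begin{lemma}\label{lem:sets}
For $c\in\cM$ we have $\vol(\cS_c\triangle\cS)\le C\|V_c-V\|_*^{1/6}$. If $d=1$, then $\sup_{(0,x^*)}|c^\downarrow-b|\le C\vol(\cS_c\triangle\cS)^{1/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:MC}]
Let $\eps=\Lambda^{-C_0}$, where $C_0\ge1$ is fixed below. Once $C_0$ is fixed, any given power of $\Theta=\Lambda^{1+C_0}$ is at most $N$ if $q$ is large enough. Put $n_0=\lceil s^{-1/2}\rceil$. Since $s$ is a fixed negative power of $N$, we may assume $L\le n_0<N$.

Sum the second inequality of \eqref{step} over $n-n_0\le k<n+n_0$. The oscillation of $\cE$ is $\lesssim1$, so $\sum_k\E\|Tc_k-c_k\|_1^3\lesssim1$. By H\"older's inequality and the first part of \eqref{step},
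\[
\frac1{n_0}\sum_{k=n-n_0}^{n+n_0-1}\E\big[\|Tc_k-c_k\|_1+\|c_{k+1}-c_k\|_1\big]\lesssim n_0^{-1/3}+s\lesssim s^{1/6}.
\]
Now average Proposition \ref{prop:escape} over $n-n_0\le k<n$. We find a deterministic $k$ in this range with $\E[|U_\eps(c_k)|+\|Tc_k-c_k\|_1]\le\Theta^Cs^{1/6}$. For large $q$, Jensen's inequality gives $\E\vartheta(c_k)\le2\eps$. By \eqref{step}, we also have $\E\cE(c_n)-\E\cE(c_k)\le\Lambda^Cn_0s\le\eps$.

Proposition \ref{prop:almost}, with $c=c_k$ and $c'=c_n$, therefore yields
\[
\E\|V_{c_n}-V\|_*\le\Lambda^{C_2}\eps^{1/(d+3)}+CR^{-\gamma/2},
\]
where $C_2$ does not depend on $C_0$. With $C_0=(d+3)(C_2+1)$, the first term equals $1/\Lambda\le1/R$. Lemma \ref{lem:sets} and Jensen's inequality complete the proof, with $\kappa=\gamma/36$.
\end{proof}

\section{Concluding Remarks}
Outside the class of continuous functions, equation \eqref{IE} need not identify the investment rule. The missing condition is the inequality \eqref{stable}, and the sampling error of the Monte Carlo scheme enforces it in the limit.

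Several questions remain open. Our spurious solutions use a correlation close to one, and we do not know whether any exist for independent prices. We have not settled whether the exact iteration converges from every continuous initial guess, or whether the nodes may share their samples. Finally, we have made no attempt to optimize the exponents in Theorem \ref{thm:MC}, and the grid has at least of the order of $N^d$ nodes. The theorem is a guarantee of convergence, and it does not show that the scheme avoids the curse of dimensionality.

\appendix
\section{Proofs of Lemma \ref{lem:kernel} and Proposition \ref{prop:rep}}\label{app:basic}
\emph{The kernel.} Let $\|z\|^2=z\cdot\Sigma^{-1}z$ and $\varkappa^2=2r+\|\nu\|^2$. Integrating the Gaussian transition density against $e^{-rt}$ gives
\[
g(z)=Ce^{\theta\cdot z/2}\|z\|^{-(d-1)/2}K_{(d-1)/2}(\varkappa\|z\|),
\]
where $K$ is the modified Bessel function of the second kind. The transition semigroup is symmetric and Markovian on $L^2(e^{\theta\cdot z}dz)$, which gives (i). The function
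\[
\mathfrak n(z)=\varkappa\|z\|-\tfrac12\theta\cdot z=\max\{\lambda\cdot z:\ \tfrac12\lambda\cdot\Sigma\lambda+\nu\cdot\lambda\le r\}
\]
is the support function of an ellipsoid. By Assumption \ref{ass}, the origin and the coordinate unit vectors are interior points of it. The asymptotics of $K$ at infinity now give (ii).

Near the origin, $g\le C|z|^{1/2-d}$ and $|\nabla g|\le C|z|^{-d}$. Also $\varrho(z')\le\varrho(z)\exp\max_i(z_i'-z_i)^+$. With (ii), this proves (iii). The first part of (iv) follows from $G\varrho\le C\varrho$, the interior $W^{2,a}$ estimates \cite[Theorem 9.11]{GT} and Sobolev embedding. The second part is H\"older's inequality, since $g$ and $\nabla g$ belong to $L^{(d+2)/(d+1)}$.

\emph{The stopping region.} As a supremum of affine functions, $V$ is convex in the prices. The discounted prices are supermartingales, so $0\le V\le x+y$ and $V-F$ is nonincreasing in each price. This gives the stated properties of $\cS$, and shows that $\cS=\cS_b$ for a Borel function $b\ge0$. Moreover, $V$ lies between $v_i$ and the sum of $v_i$ and the remaining prices. Hence $\cS$ contains every state at which some price is at or above its own threshold. So $b$ is bounded and vanishes for $x\ge x^*$.

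\emph{The representation.} By the general theory of optimal stopping \cite{PS}, $V$ is $r$-excessive, and it is $r$-harmonic off $\cS$. Thus $(\cL-r)V\le0$ in distributions. In the price variables, $D^2V$ is a positive semidefinite matrix of measures. By ellipticity, this inequality bounds its trace locally by a bounded function. So $V\in W^{2,\infty}_{\rm loc}$ (compare \cite[Appendix C]{DF}). The first and second derivatives of $V-F$ vanish a.e.\ on $\cS$, and hence $(r-\cL)V=H\one_\cS$ a.e. It follows that $H\ge0$ a.e.\ on $\cS$. As $\cS$ is the closure of its interior, $b\ge h$. Finally, $V-V_b$ is $r$-harmonic everywhere and bounded by $C\varrho$, so it vanishes by Remark \ref{rem:stop}. \qed

\section{Proof of Theorem \ref{thm:spurious}}\label{app:spurious}
\emph{Coordinates.} Here $\delta_0=3$, $\delta_1=3-\eps^2$ and $x^*=1$. Define $t$ by $\delta_1y=3e^{p+\eps t}$. In the variables $(p,t)$ the generator is $\Delta$, and $G$ is convolution with
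\[
g_0(p,t)=\frac1{2\pi}K_0\big(2\sqrt{p^2+t^2}\big),\qquad\int_\R g_0(p,t)\,dt=\tfrac14e^{-2|p|},\qquad\int_\R|\partial_pg_0(p,t)|\,dt\le\tfrac12 .
\]
Moreover $H=3e^{p+\phi(t)}-2$, where $\phi(t)=\log(1+e^{\eps t})$. We have $0<\phi'<\eps$ and $0<\phi''<\eps\phi'$. In particular $\phi'(t')\le e^{\eps|t-t'|}\phi'(t)$.

Let $D_0=\{p+\phi(t)<0\}$ and $u^0=\frac12(1-e^{p+\phi(t)})^2\one_{D_0}$. This is a bounded $C^{1,1}$ function. Direct differentiation gives $(\Delta-4)u^0=H\one_{D_0}+e$ with $|e|\le C\eps\phi'(t)$.

\emph{Staircases.} Choose $L_0\ge8$ such that $(L+1)\int_{|v|\ge L/2-1}g_0(0,v)\,dv\le\frac18$ for all $L\ge L_0$. Fix $L\in[L_0,L_0+1]$. For $j\in\mathbb Z$ put
\[
J_j=\big(-\phi(jL+\tfrac L2),-\phi(jL-\tfrac L2)\big],\qquad p_j=-\phi(jL),\qquad w_j=\phi'(jL).
\]
The intervals $J_j$ partition $(-\infty,0)$. Let $\Gamma$ be the set of functions $\sigma$ on $(-\infty,0)$ that are $1$-Lipschitz on each $J_j$ and satisfy $t_j:=\sigma(p_j)-jL\in[-1,1]$. This set is convex, and it is compact and metrizable for uniform convergence on each $J_j$. Below, constants and terms $o(1)$, as $\eps\to0$, are uniform in $j$, $L$ and $\sigma$. For instance $|J_j|=Lw_j(1+o(1))$.

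For $\sigma\in\Gamma$ let $D=\{p<0,\ t<\sigma(p)\}$ and $u=-G(H\one_D)$. Then
\begin{equation}\label{usplit}
u=u^0+Ge-G\big(H(\one_D-\one_{D_0})\big).
\end{equation}
For small $\eps$, the graph of $\sigma$ and the set $D\triangle D_0$ lie in the union of the rectangles $B_i=J_i\times[iL-\frac L2,iL+\frac L2]$. On $B_i$ we have $|p+\phi(t)|\le|J_i|$, and so $H=1+o(1)$. On $B_j$,
\begin{equation}\label{small}
|u^0|+|Ge|\le C\eps w_j,\qquad|\partial_pu^0|+|\partial_pGe|\le Cw_j .
\end{equation}

\emph{The gradient near a step.} Let $Q_j=J_j\times[\sigma(p_j)-|J_j|,\sigma(p_j)+|J_j|]\subset B_j$. Consider the $p$-derivative of the last term of \eqref{usplit} on $Q_j$. The rectangle $B_j$ contributes at most $C|J_j|$, by the bound on $\int|\partial_pg_0|\,dt$. A rectangle $B_i$ with $i\ne j$ is at distance at least $|i-j|L/4$ from $Q_j$. It therefore contributes at most $Cw_ie^{-|i-j|L/4}$. Together with \eqref{small}, this gives $|\partial_pu|\le Cw_j$ on $Q_j$.

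In the present variables, \eqref{deriv} reads
\[
\partial_tu(p,t)=\int_{-\infty}^0g_0(p-p',t-\sigma(p'))H(p',\sigma(p'))\,dp'-G(\one_D\,\partial_tH)(p,t).
\]
On $D$ we have $0\le\partial_tH\le C\phi'$. Keeping only $p'\in J_j$ in the integral, we obtain on $Q_j$
\[
\partial_tu\ge\tfrac12|J_j|\,g_0(0,3|J_j|)-Cw_j .
\]
Now $|J_j|\le L\eps$ and $g_0$ is infinite at the origin. Hence, for small $\eps$,
\begin{equation}\label{cone}
\partial_tu>|\partial_pu|\qquad\text{on every }Q_j .
\end{equation}

\emph{The value at a step.} For $|t-iL|<L/2$ define
\[
\psi(t)=t-iL-\tfrac L2\operatorname{sgn}(t-\sigma(p_i)).
\]
At such a height $t$, the section of $D\triangle D_0$ lies in $J_i$. Suppose $|t-\sigma(p_i)|>|J_i|$. Then the section is an interval, and $\int(\one_D-\one_{D_0})\,dp$ equals $\phi(t)-\phi(iL-\frac L2)$ below the step and $\phi(t)-\phi(iL+\frac L2)$ above it. In both cases this is $w_i(\psi(t)+o(1))$.

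For fixed $i-j$, we have $w_i/w_j\to1$, and $J_i$ lies within $O(\eps)$ of $p_j$. Also $g_0(p,v)\le g_0(0,v)$ and $w_i\le w_je^{\eps L|i-j|}$. Dominated convergence, \eqref{usplit} and \eqref{small} therefore give
\[
u(p_j,\sigma(p_j))=-w_j\Big(\int_\R g_0(0,v)\,\psi(\sigma(p_j)+v)\,dv+o(1)\Big).
\]
For $|v|<L/2-1$, the function $\psi(\sigma(p_j)+v)-t_j$ is odd in $v$. Everywhere $|\psi|\le L$. By the choice of $L_0$, the integral differs from $t_j/4$ by at most $\frac18$. So, for small $\eps$,
\begin{equation}\label{inward}
t_j\,u(p_j,\sigma(p_j))<0\qquad\text{whenever }|t_j|=1 .
\end{equation}

\emph{The fixed point.} By \eqref{cone}, the level set of $u$ in $Q_j$ through $(p_j,\sigma(p_j))$ is the graph of a $1$-Lipschitz function $\tilde\sigma$ defined on all of $J_j$. Define a map of $\Gamma$ into itself by
\[
\sigma\longmapsto\tilde\sigma-t_j+\Pi_{[-1,1]}\big(t_j+u(p_j,\sigma(p_j))\big)\quad\text{on }J_j .
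\]
If $\sigma_n\to\sigma$ in $\Gamma$, the corresponding functions $u$ converge locally uniformly. By compactness and the uniqueness of the level curves, the map is continuous. The Schauder--Tychonoff theorem gives a fixed point $\sigma$. Evaluating at $p_j$ and using \eqref{inward}, we find $u(p_j,\sigma(p_j))=0$. Hence $\sigma=\tilde\sigma$, and $u$ vanishes on the whole graph of $\sigma$.

Set $c(p)=3\delta_1^{-1}e^{p+\eps\sigma(p)}$ for $p<0$ and $c(p)=0$ for $p\ge0$. Then $u_c=u$. Since $H=1+o(1)$ on the graph over $p<0$, the function $c$ is bounded and belongs to $\cM$. It satisfies \eqref{IE} for $p<0$ by construction, and for $p\ge0$ by \eqref{bench}. The strict inequality in the theorem follows from \eqref{cone}. The jumps of $c$ in $(-\infty,0)$ are exactly at the endpoints of the $J_j$. So different values of $L$ give solutions that are not equal a.e. \qed

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}
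Fix $c\in\cA$ and a starting point $z\in\cK$, and let $\Xi=r^{-1}(H\one_{\cS_c})(Z_\zeta)\ge0$. The increment $w=Z_\zeta-z$ has density $rg$. Put
\[
\mathcal D=\{w:\ w_0\ge0,\ \max_iw_i\ge1\},\qquad\beta_*=\min_{\mathcal D}\mathfrak n .
\]
By Lemma \ref{lem:kernel}(ii), $\beta_*>1$. We claim that, for $t\ge3$,
\begin{equation}\label{tails}
(\log t)^{-C}t^{-\beta_*}\lesssim\PP(\Xi>t)\lesssim(\log t)^Ct^{-\beta_*}.
\end{equation}
Let $a$ be the vector whose entries all equal $C\log\Lambda$, with $C$ large. Recall that $c=\infty$ for $x<1/R$ and $c=0$ for $x\ge x^*$. Therefore
\[
\{w\in a+(\log t)\mathcal D\}\subset\{\Xi>t\}\subset\{w\in-a+(\log t)\mathcal D\}.
\]
On the last event, $\mathfrak n(w)\ge\beta_*\log t-C\log\Lambda$. By Lemma \ref{lem:kernel}(ii), $\PP(\mathfrak n(w)\ge v)\le C(1+|v|)^de^{-v}$, and the upper bound follows. If $w^*$ minimizes $\mathfrak n$ on $\mathcal D$, then $a+(\log t)\mathcal D$ contains the unit ball centred at $a+(\log t)w^*+(1,\dots,1)$. Integrating $g$ over this ball gives the lower bound.

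Let $\beta=\min\{\beta_*,2\}$, $\beta'=(1+\beta)/2$ and $t_N=Ns=N^{1/\beta}$. For independent centred variables $\eta_l$ and $1\le e\le2$, the inequalities of von Bahr and Esseen \cite{BE} and of Marcinkiewicz and Zygmund \cite[Section 10.3]{CT} state that
\[
\E\Big|\sum_l\eta_l\Big|^e\le2\sum_l\E|\eta_l|^e,\qquad\E\Big(\sum_l\eta_l^2\Big)^{1/2}\le C\,\E\Big|\sum_l\eta_l\Big| .
\]
Since $\log N\le\Lambda$, \eqref{tails} gives
\[
N\,\E[\Xi^2\one_{\{\Xi\le t_N\}}]\lesssim t_N^2,\qquad N\,\E[\Xi^{\beta'}\one_{\{\Xi>t_N\}}]\lesssim t_N^{\beta'} .
\]
Centre the two parts of $\Xi$, and apply the first inequality with $e=2$ and $e=\beta'$, respectively. This proves the upper bound of the lemma.

For the lower bound, let $\eta_1,\dots,\eta_N$ be independent copies of $\Xi-\E\Xi$, and note that $\E\Xi\lesssim1$. If $\beta=2$, then $\E(\sum\eta_l^2)^{1/2}\ge\sqrt N\,\E|\eta_1|\gtrsim t_N$, because $\PP(\eta_1>3)\gtrsim1$ by \eqref{tails}. If $\beta<2$, then \eqref{tails} gives $\PP(\eta_1>t_N)\gtrsim1/N$. So $\PP(\max_l\eta_l>t_N)\gtrsim1$, and again $\E(\sum\eta_l^2)^{1/2}\gtrsim t_N$. The second inequality concludes the proof. \qed

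\section{Proof of Lemma \ref{lem:sets}}\label{app:sets}
Let $\mu=\mu_{c,b}$ and $e=\|G\mu\|_*\le C$. The measure $\vol$ has density $\psi(z)=\prod_i\exp(z_i-e^{z_i})$. This function and its first two derivatives are bounded by $Ce^{-|z|}/\varrho$.

Put $\chi=1-2\cdot\one_\cS$, so that $|\mu|=\mu\chi$. Let $\chi_t$ be a mollification of $\chi$ with radius $t\le1$. Since $\cS$ is preserved when a price is increased,
\[
\{\chi_t\ne\chi\}\subset\big(\cS-(t,\dots,t)\big)\setminus\big(\cS+(t,\dots,t)\big).
\]
The latter set meets each line parallel to $(1,\dots,1)$ in a segment of length at most $Ct$. We use $\mu=(r-\cL)G\mu$ and integrate by parts. With $\cL^*$ the formal adjoint,
\[
\int|\mu|\psi\,dz\le\int G\mu\,(r-\cL^*)(\chi_t\psi)\,dz+Ct\le C(et^{-2}+t).
\]
Hence $\int|\mu|\psi\,dz\le Ce^{1/3}$. Now $|\mu|=H$ on $\cS_c\triangle\cS$, and $\vol(|H|\le t)\le Ct$. Therefore $\vol(\cS_c\triangle\cS)\le C(t+e^{1/3}/t)$ for all $t>0$, which gives the first claim.

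Let $d=1$. Then $b$ is convex and nonincreasing in $x$, with $b\le y^*$ and $b(x^*)=0$. From $v_1(b(x))\le V(x,b(x))=x+b(x)-I$ and \eqref{bench}, we get $y^*-b(x)\le C\sqrt x$. So $b(0+)=y^*$, and by convexity $b$ is H\"older continuous with exponent $\frac12$. Rearrangement does not increase $L^1$ distances, and thus
\[
\int_0^{x^*}|c^\downarrow-b|\,dx\le\int_0^{x^*}|\min\{c,y^*\}-b|\,dx\le C\vol(\cS_c\triangle\cS).
\]
Suppose $c^\downarrow(x)-b(x)=t>0$. Since $c^\downarrow\le y^*$, there is $x'<x$ with $b(x')=b(x)+t/2$. Then $x-x'\ge t^2/C$ and $c^\downarrow-b\ge t/2$ on $[x',x]$. Hence $t^3\le C\vol(\cS_c\triangle\cS)$. If $b(x)-c^\downarrow(x)=t>0$, we argue in the same way to the right of $x$. \qed

\begin{thebibliography}{99}
\bibitem{BE} von Bahr, B. and Esseen, C.-G., Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$. {\itshape Annals of Mathematical Statistics}, 1965, {\bfseries 36}, 299--303.

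\bibitem{BG} Belomestny, D. and Gapeev, P.V., An Iterative Procedure for Solving Integral Equations Related to Optimal Stopping Problems. {\itshape Stochastics}, 2010, {\bfseries 82}(4), 365--380.

\bibitem{CT} Chow, Y.S. and Teicher, H., {\itshape Probability Theory}, 3rd ed., 1997 (Springer: New York).

\bibitem{CCMS} Christensen, S., Crocce, F., Mordecki, E. and Salminen, P., On Optimal Stopping of Multidimensional Diffusions. {\itshape Stochastic Processes and their Applications}, 2019, {\bfseries 129}(7), 2561--2581.

\bibitem{CS} Christensen, S. and Salminen, P., Multidimensional Investment Problem. {\itshape Mathematics and Financial Economics}, 2018, {\bfseries 12}(1), 75--95. See also arXiv:1309.2469.

\bibitem{Co} Compernolle, T., Huisman, K., Kort, P., Lavrutich, M., Nunes, C. and Thijssen, J.J.J., Investment Decisions with Two-Factor Uncertainty. {\itshape CentER Discussion Paper}, 2018, {\bfseries 2018-003}.

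\bibitem{DF} Dammann, F. and Ferrari, G., On an Irreversible Investment Problem with Two-Factor Uncertainty, 2021. arXiv:2103.08258.

\bibitem{DFF} De Angelis, T., Federico, S. and Ferrari, G., Optimal Boundary Surface for Irreversible Investment with Stochastic Costs. {\itshape Mathematics of Operations Research}, 2017, {\bfseries 42}(4), 1135--1161.

\bibitem{DM} De Angelis, T. and Milazzo, A., Optimal Stopping for the Exponential of a Brownian Bridge, 2019. arXiv:1904.00075.

\bibitem{DK} Detemple, J. and Kitapbayev, Y., The Value of Green Energy under Regulation Uncertainty. {\itshape Energy Economics}, 2020, {\bfseries 89}, 104807.

\bibitem{DP} Dixit, A.K. and Pindyck, R.S., {\itshape Investment under Uncertainty}, 1994 (Princeton University Press: Princeton).

\bibitem{EO} Esedo\=glu, S. and Otto, F., Threshold Dynamics for Networks with Arbitrary Surface Tensions. {\itshape Communications on Pure and Applied Mathematics}, 2015, {\bfseries 68}(5), 808--864.

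\bibitem{Fr} Friedman, A., {\itshape Variational Principles and Free-Boundary Problems}, 1982 (Wiley: New York).

\bibitem{GT} Gilbarg, D. and Trudinger, N.S., {\itshape Elliptic Partial Differential Equations of Second Order}, 2001 (Springer: Berlin).

\bibitem{Jin} Jin, C., Ge, R., Netrapalli, P., Kakade, S.M. and Jordan, M.I., How to Escape Saddle Points Efficiently. {\itshape Proceedings of Machine Learning Research}, 2017, {\bfseries 70}, 1724--1732.

\bibitem{MS} McDonald, R. and Siegel, D., The Value of Waiting to Invest. {\itshape Quarterly Journal of Economics}, 1986, {\bfseries 101}(4), 707--728.

\bibitem{Pem} Pemantle, R., Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations. {\itshape Annals of Probability}, 1990, {\bfseries 18}(2), 698--712.

\bibitem{Pe} Peskir, G., On the American Option Problem. {\itshape Mathematical Finance}, 2005, {\bfseries 15}(1), 169--181.

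\bibitem{PS} Peskir, G. and Shiryaev, A.N., {\itshape Optimal Stopping and Free-Boundary Problems}, 2006 (Birkh\"auser: Basel).

\bibitem{YR} Yuille, A.L. and Rangarajan, A., The Concave-Convex Procedure. {\itshape Neural Computation}, 2003, {\bfseries 15}(4), 915--936.
\end{thebibliography}
\end{document}
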